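\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{Decentralized Coded Placement with Distinct Cache Capacities: The Optimal Caching Gain for $N\le K$ within a Factor of Two, and Exactly for Small Skewed Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server with $N$ long files serves $K\ge N$ users with cache capacities $M_1\le\cdots\le M_K$ over a shared link. When many of the caches are small, the delivery rate $R$ is close to $N$, and approximating it within a constant factor says little. We therefore study the \textit{caching gain} $N-R$. We give a decentralized placement, coded across files, for which a user needs to know only its own capacity. With a delivery phase that sends raw file bits, it attains at least half the gain of the best code, centralized and nonlinear codes included, for all capacities. Placements that do not code across files can fall short by a factor of order $N$. With linear delivery, the same placement is exactly optimal under an explicit condition on the smallest caches. For the exponential profile $M_k=\alpha^{K-k}M_{\max}$, this shows that the optimal rate is $N-\sum_{k\le N}M_k$ whenever $M_N\le(1-\alpha)/2$. If the placement may depend on the $N$ smallest capacities, we achieve an explicit gain $\Phi$ and prove that no code gains more than $\frac43\Phi+1$. Among all codes that deliver raw bits, the rate $N-\Phi$ is optimal up to $o(N)$, uniformly in the capacities.
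\end{abstract}

\section{Introduction}\label{Intro}

In the caching model of Maddah-Ali and Niesen \cite{MAN}, users store content during a \textit{placement phase}, before their demands are known. In the \textit{delivery phase}, one broadcast completes all the requests. The placement is \textit{decentralized} \cite{MANdec} if the users fill their caches independently, without knowing who else will be active. For equal cache capacities, the optimal rate is known under uncoded placement \cite{YMA}, and within a factor of $2.00884$ without this restriction \cite{YMA2}.

Decentralized caching with distinct capacities was studied by Wang \textit{et al.} \cite{Wang}, for libraries with at least as many files as users. Mohammadi Amiri, Yang and G\"und\"uz \cite{AYG} considered the opposite case, where a few popular files are requested by many users. They improved the delivery phase, derived a lower bound, and evaluated both for exponentially distributed capacities. A wide gap remained, and they left its reduction as an open problem.

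Order-optimality results do not address this gap. With $N$ files, rate $N$ is achievable without any cache. As long as the optimal rate exceeds $N/2$, a scheme that ignores the caches is thus within a factor of two of the optimum. The question in this regime is how much the caches can \textit{save}.

Coding across files in the placement phase is known to help when the caches are small. For equal capacities $M\le1/K$ and $K\ge N$ users, the centralized scheme of Chen, Fan and Letaief \cite{CFL} meets the cut-set bound, and \cite{TianChen,Gomez} cover larger caches. Coded placement with distinct capacities was studied in \cite{Cao} for two users, and in \cite{IZY} for centralized systems. Coding within each file was applied to decentralized caching in \cite{WeiUlukus}. In \cite{MaTuninetti,Tuninetti}, several centralized coded placements were extended to a known number of active users with unknown identities.

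Here we propose a decentralized placement in which every cached bit combines all the files. For $N\le K$ and file size tending to infinity, we prove the following.
\begin{itemize}
\item Without any knowledge of the other users, the scheme saves at least half of what any code can save (Theorem \ref{ThGap}). No placement that treats the files separately has such a guarantee with any positive constant.
\item The same placement attains the information-theoretic optimum when the smallest caches satisfy an explicit condition (Theorem \ref{ThExact}). For the exponential profile of \cite{AYG}, the condition holds once $K-N$ exceeds a number that does not depend on $N$.
\item When tuned to the $N$ smallest capacities, the scheme saves an explicit amount $\Phi$ (Theorem \ref{ThPhi}). No code saves more than $\frac43\Phi+1$ (Theorem \ref{ThGap}), and no code with uncoded delivery saves more than $\Phi+o(N)$ (Theorem \ref{ThUncoded}).
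\item The optimal saving is asymptotically $\sum_{k\le N}\min\{1,M_k\}$ whenever capacities of order one contribute a vanishing share of this sum (Theorem \ref{ThGap}).
\end{itemize}

The construction builds on three earlier ideas. Combining coded caches with an uncoded broadcast, which exchanges their roles in \cite{MAN,YMA}, has been used for demand-private caching \cite{Private,Lu}. Aligning interference by giving each file its own direction in a vector space comes from zigzag codes \cite{Zigzag}. Splitting the files into layers according to the capacities appears in \cite{YangGunduz,Layered}. Our general lower bound adapts the arguments of \cite{YMA2,WBW}.

Section \ref{Model} gives the model. Section \ref{Results} describes the scheme and states the bounds, Section \ref{Numerical} evaluates them, and Section \ref{Conc} concludes. The proofs are in the Appendices.

\textit{Notations:} We write $[i:j]=\{i,\ldots,j\}$, $Y_{[i:j]}=(Y_i,\ldots,Y_j)$ and $(x)_+=\max\{x,0\}$. The symbol $\oplus$ denotes XOR, and $\mathbb F_p$ is the field with $p$ elements.

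\section{System Model}\label{Model}

The library consists of $N$ independent files $W_{[1:N]}$, each of $F$ uniform bits. User $U_k$, $k\in[1:K]$, stores a function $Z_k$ of the library, of at most $M_kF$ bits. Throughout,
\[
N\le K,\qquad M_1\le\cdots\le M_K .
\]
After learning the demands $d=d_{[1:K]}$, the server broadcasts a message $X$, and $U_k$ must recover $W_{d_k}$ from $(Z_k,X,d)$. The caching functions may be drawn at random, independently of the library. As in \cite{MANdec,AYG}, these random choices are known to all parties in the delivery phase, and their description is not counted.

\begin{definition}
A rate $R$ is achievable if, for every $\delta>0$, there are codes with messages of at most $(R+\delta)F$ bits for which, for every demand, the probability that some user fails tends to zero as $F\to\infty$. The least achievable rate is $R^*$. The caching gain at rate $R$ is $N-R$.
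\end{definition}

The codes defining $R^*$ may be centralized and nonlinear.

\begin{definition}
A decentralized rule assigns a distribution over caching functions to each capacity, and every user samples independently from the distribution for its own capacity. A placement is file-wise if each cache is a list of functions of single files. A delivery is uncoded if $X$ is a subset of the library bits, chosen independently of their values. The least rate achievable with uncoded delivery and arbitrary placement is $R^*_{\rm ud}$.
\end{definition}

All uncoded placements, including that of \cite{AYG}, are file-wise. For $k\in[1:N]$, let
\[
n_k=N-k+1,\qquad \Delta_k=M_k-M_{k-1},\qquad M_0=0 .
\]
Our results are expressed through
\begin{align}
\Gamma&=\sum_{k=1}^N\min\{1,M_k\},\\
\Phi&=\min_{c\ge0}\Big\{c^2+\sum_{k=1}^N\Delta_k\big(\sqrt{n_k}-c\big)_+^2\Big\}.\label{Phi}
\end{align}
Both depend only on the $N$ smallest capacities.

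\section{The Cross Parity (CP) Scheme}\label{Results}

We explain the construction for equal capacities first. We then treat distinct capacities, and finally turn to lower bounds.

\subsection{Uniform Cache Capacities}\label{Uniform}

Let $p$ be a prime between $(\log F)^2$ and $2(\log F)^2$, and let $D$ be the largest integer with $p^D\le\sqrt F$. Both tend to infinity with $F$. Each file is cut into $b=\lfloor F/p^D\rfloor$ \textit{segments}. The bits of a segment are indexed by the \textit{positions} $x\in\mathbb F_p^D$. The $o(F)$ leftover bits are always broadcast.

\underline{\textbf{Placement phase:}} User $U_k$ draws independent uniform \textit{directions} $v_{k,1},\ldots,v_{k,N}\in\mathbb F_p^D$, one for each file. To form a \textit{cross parity} in a given segment, it draws a uniform position $x$, called the \textit{anchor}, and independent fair bits $\xi_{n,j}$. It stores
\begin{equation}\label{Parity}
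\bigoplus_{n=1}^N\ \bigoplus_{j\in\mathbb F_p}\xi_{n,j}\,W_n(x+jv_{k,n}).
\end{equation}
This bit involves one line through $x$ in each file. A user of capacity $M$ stores $\lfloor Mp^D\rfloor$ cross parities in every segment, with a fresh anchor and fresh coefficients for each. We call this the \textit{flat rule}.

\underline{\textbf{Delivery phase:}} The $KN$ directions are linearly independent with probability at least $1-p^{KN-D}$. In that case, the server chooses a linear map $\ell:\mathbb F_p^D\to\mathbb F_p$, depending only on the directions and the demands, such that
\begin{equation}\label{Level}
\ell(v_{k,n})=\begin{cases}1,&n=d_k,\\0,&n\ne d_k.\end{cases}
\end{equation}
We regard $\ell(x)$ as an integer in $[0:p-1]$, the \textit{level} of $x$. Given $\theta\in[0,1]$, a position is \textit{open} if its level is below $\theta p$, and \textit{closed} otherwise. The server broadcasts the bits of all the files at the open positions.

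Take a parity of $U_k$ with an open anchor. By \eqref{Level}, its lines in the files $n\ne d_k$ are entirely open, so $U_k$ can subtract their contributions. What remains is a random equation on a line of $W_{d_k}$. Such a line meets every level once. It has about $(1-\theta)p$ unknown bits and collects about $\theta Mp$ equations. Hence any $\theta>1/(1+M)$ suffices, and the rate $N/(1+M)$ is achievable for every $K$.

\underline{\textbf{Comparison with the state-of-the-art:}} We claim no novelty for the value $N/(1+M)$, which can also be obtained from the exchange of roles used in \cite{Lu}. What we need is that the parities \eqref{Parity} do not depend on $\theta$. The server can then select $\theta$ after it has learned the capacities.

\subsection{Distinct Cache Capacities}\label{Distinct}

With distinct capacities, the server sends extra bits of the files requested by users with small caches. It can also pay to spread the parities unevenly.

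\begin{example}
Let $N=4$ and $M_1=M_2=M_3=1/3$, and let any positive number of further users have capacity $5/3$. With the flat rule and $\theta=3/4$, the gain is $1$.

Now split the segments into two layers, of relative sizes $5/9$ and $4/9$. In the first layer, all users store $3/5$ parities per position, and $\theta=5/8$. In the second, only the large caches store parities, three per position, and $\theta=1/4$. The second layer is sent in full for the files requested by the three small users. The gain rises to $\frac59\cdot4\cdot\frac38+\frac49\cdot\frac34=\frac76$.\qed
\end{example}

\underline{\textbf{Placement phase:}} To each capacity $M$ we assign a \textit{density} $m_M$. This is a nonnegative step function on $[0,1]$ with integral at most $M$, and we require $m_M(u)$ to be nondecreasing in $M$. In segment $i$, a user of capacity $M$ stores
\[
\Big\lfloor bp^D\int_{(i-1)/b}^{i/b}m_M(u)\,du\Big\rfloor
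\]
cross parities. The flat rule is the case $m_M\equiv M$.

\underline{\textbf{Delivery phase:}} The server selects a step function $\theta:[0,1]\to[0,1]$. Let $M(n)$ be the smallest capacity among the users requesting $W_n$, and set
\begin{equation}\label{Gamma}
\gamma_n(u)=\min\{1-\theta(u),\ \theta(u)\,m_{M(n)}(u)\}.
\end{equation}
If nobody requests $W_n$, set $M(n)=\infty$ and $\gamma_n=1-\theta$. In the segment located at $u$, the server broadcasts the bits of $W_n$ whose level is below $(1-\gamma_n(u)+\delta)p$, for a small $\delta>0$.

\underline{\textbf{Delivery rate analysis:}} The first theorem, proved in Appendix \ref{AppRate}, gives the rate for any choice of densities.

\begin{theorem}\label{ThRate}
For $N\le K$, the CP scheme achieves, with decentralized placement and uncoded delivery, the rate
\begin{equation}\label{General}
N-\sum_{k=1}^N\int_0^1\min\{1-\theta(u),\,\theta(u)m_{M_k}(u)\}\,du .
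\end{equation}
In particular, the flat rule achieves
\begin{equation}\label{Flat}
R_{\rm flat}=N-\max_{0\le\theta\le1}\sum_{k=1}^N\min\{1-\theta,\,\theta M_k\}.
\end{equation}
\end{theorem}

Appendix \ref{AppPhi} chooses densities that give the following.

\begin{theorem}\label{ThPhi}
For $N\le K$, there is a decentralized rule that achieves the rate $N-\Phi$ with uncoded delivery. It depends on $M_{[1:N]}$, but not on $K$ or on the identities of the users.
\end{theorem}

So far, the parities with closed anchors have been wasted. The server can make them usable by broadcasting, file by file, their unwanted terms in \eqref{Parity}. Each such term is also useful to the users who request its file. When the smallest caches are small enough, this removes the loss altogether, as shown in Appendix \ref{AppExact}.

\begin{theorem}\label{ThExact}
Let $N\le K$ and $M_N>0$. Suppose that some $s\in[N:K]$ satisfies $\sum_{k=1}^sM_k<1$ and
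\begin{equation}\label{Condition}
\frac{M_N}{1-\sum_{k=1}^sM_k}+\frac{M_N}{M_{s+1}}\le1,
\end{equation}
where the second term is omitted if $s=K$. Then
\begin{equation}\label{Exact}
R^*=N-\sum_{k=1}^NM_k ,
\end{equation}
and the flat rule achieves $R^*$ with linear delivery.
\end{theorem}

\begin{corollary}\label{CorExp}
Let $N\le K$ and $M_k=\alpha^{K-k}M_{\max}$, with $0<\alpha<1$ and $M_{\max}>0$. If $M_N\le(1-\alpha)/2$, that is, if
\[
K-N\ge\frac{\log\big(2M_{\max}/(1-\alpha)\big)}{\log(1/\alpha)},
\]
then \eqref{Exact} holds and the flat rule is optimal.
\end{corollary}

\begin{proof}
Take $s=N$. Since $\sum_{k\le N}M_k\le M_N/(1-\alpha)\le1/2$, the two terms in \eqref{Condition} are at most $1-\alpha$ and $\alpha$.
\end{proof}

\underline{\textbf{Comparison with the state-of-the-art:}} Consider the exponential profile of Corollary \ref{CorExp}, with any $M_N>0$. By \eqref{FileWise} below, every file-wise placement has gain at most $M_N/(N(1-\alpha)^2)$, even if it is centralized and followed by the best possible delivery. This covers the schemes of \cite{AYG,Wang}. Taking $\theta=1/(1+M_N)$ in \eqref{Flat} gives a gain of at least $M_N/(1+M_N)$. The ratio of the two gains is therefore at least
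\[
N(1-\alpha)^2/(1+M_N),
\]
which grows linearly in $N$ for fixed $\alpha$ and $M_N$.

\begin{remark}
The scheme of \cite{CFL} meets the cut-set bound when the capacities of all $K$ users sum to at most one. Condition \eqref{Condition} involves only the $s+1$ smallest caches. Any number of larger ones can be added at no cost.
\end{remark}

\subsection{Lower Bounds on the Delivery Rate}\label{Lower}

The first bound applies to all codes. Its proof, in Appendix \ref{AppLower}, follows the method of \cite{YMA2,WBW}.

\begin{theorem}\label{ThLower}
For $N\le K$ and every real $y\ge0$,
\begin{equation}\label{Converse}
N-R^*\le y+\sum_{k=1}^NM_k\Big(1-\frac{y}{n_k}\Big)_+ .
\end{equation}
In particular, $N-R^*\le\Gamma$. Every rate $R$ achievable with file-wise placement satisfies
\begin{equation}\label{FileWise}
N-R\le\frac1N\sum_{k=1}^Nn_kM_k .
\end{equation}
\end{theorem}

The second bound determines the optimal rate of uncoded delivery to first order in $N$. It allows centralized and nonlinear placement, and is proved in Appendix \ref{AppUncoded}.

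\begin{theorem}\label{ThUncoded}
There is a sequence $\varepsilon_N\to0$ such that, for all $K\ge N$ and all capacities,
\[
N-\Phi-\varepsilon_NN\le R^*_{\rm ud}\le N-\Phi .
\]
\end{theorem}

Finally, Appendix \ref{AppGap} compares the CP scheme with the unrestricted optimum. For $0<\varepsilon<1$, let $\Gamma_\varepsilon$ be the part of the sum $\Gamma$ that comes from capacities in $(\varepsilon^2,1/\varepsilon)$.

\begin{theorem}\label{ThGap}
For $N\le K$ and all capacities, the following hold.
\begin{enumerate}
\item[(a)] The flat rule satisfies $R_{\rm flat}\le2R^*+2$ and
\[
N-R_{\rm flat}\ge\frac{\Gamma}{1+\min\{1,M_N\}}\ge\frac{N-R^*}{2}.
\]
\item[(b)] $\Phi\le N-R^*\le\frac43\Phi+1$.
\item[(c)] There is one decentralized rule, independent of $K$, of the other users' capacities and of $\varepsilon$, whose gain is at least $(1-\varepsilon)^2(\Gamma-\Gamma_\varepsilon)$. Hence $(N-R^*)/\Gamma\to1$ along any sequence of systems with $\Gamma>0$ in which $\Gamma_\varepsilon/\Gamma\to0$ for every fixed $\varepsilon$.
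\end{enumerate}
\end{theorem}

\section{Numerical Results}\label{Numerical}

Table \ref{Tab} evaluates the gain in two settings of \cite{AYG}, both with $M_k=\alpha^{K-k}M_{\max}$. Setting A is the worked example of that paper, where its scheme has rate $1.758$. Corollary \ref{CorExp} applies, and the optimal rate is $13/8=1.625$.

In setting B, the flat rule saves about $2.5$ times as much as any file-wise placement can. With the same $N$, $\alpha$ and $M_{\max}$, Corollary \ref{CorExp} gives the exact optimum for every $K\ge66$.

\begin{table}[t]
\centering
\caption{Caching gain. $(N,K,\alpha,M_{\max})$ is $(2,4,0.5,1)$ in setting A and $(30,45,0.9,2)$ in setting B.}
\label{Tab}
\begin{tabular}{lcc}
\hline
& A & B\\
\hline
Upper bound for file-wise placement, \eqref{FileWise} & 0.250 & 1.14\\
Flat rule, uncoded delivery, \eqref{Flat} & 0.300 & 2.87\\
Tuned rule, uncoded delivery, \eqref{Phi} & 0.302 & 2.99\\
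Flat rule, linear delivery, \eqref{Exact} & 0.375 & --\\
Upper bound for all codes, \eqref{Converse} & 0.375 & 3.89\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{Conc}

With at least as many users as files, the optimal caching gain lies between $\Gamma/2$ and $\Gamma$. A gain of $\Gamma/2$ needs neither coordination among the users nor coding in the delivery phase. For skewed capacities it can require coding across files in the placement phase, so better delivery alone could not have closed the gap observed in \cite{AYG}. Cross parities close it exactly under condition \eqref{Condition}, and asymptotically when capacities of order one are negligible.

We have not determined the optimal gain when such capacities dominate, a case that contains the classical problem with equal caches. The construction also uses files whose length is at least exponential in $KN$. How much of the gain survives for short files is open.

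\appendices

\section{Proof of Theorem \ref{ThRate}}\label{AppRate}

Here $N$, $K$, the densities and $\theta$ are fixed, and $F\to\infty$. A user of capacity $M$ stores at most $bp^DM\le MF$ bits. We condition on linearly independent directions, which fixes $\ell$. The $O(1)$ segments on which $\theta$ or some user's density is not constant are broadcast in full, at a cost of $o(F)$ bits.

\textit{Anchor counts.} Take a user with density $m$ in a segment, and a set $\mathcal S$ of at most $p$ positions. The number of its anchors in $\mathcal S$ is binomial with mean $m|\mathcal S|+O(1)$. By Bernstein's inequality, it differs from its mean by more than $p^{7/8}$ with probability $\exp(-\Omega(p^{3/4}))$. We use this for the lines in the users' directions and for their open parts. There are $O(F)$ such sets, and $p^{3/4}\ge(\log F)^{3/2}$. So, with probability tending to one, all these counts equal
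\begin{equation}\label{Counts}
m|\mathcal S|+o(p).
\end{equation}

\textit{Decoding.} Since $\gamma_n\le1-\theta$ for every $n$, the open positions of all the files are broadcast. Let $U_k$ request $W_n$, and take a line with direction $v_{k,n}$ in some segment. It contains $\lceil\theta p\rceil$ open positions and at most $(\gamma_n-\delta)_+p$ bits that were not sent.

Each parity anchored at one of these open positions gives an independent uniform binary equation on the line, as explained after \eqref{Level}. By \eqref{Counts} and \eqref{Gamma}, there are at least $\theta m_{M_k}p-o(p)\ge\gamma_np-o(p)$ such equations. They fail to determine the missing bits with probability at most $2^{-\delta p+o(p)}$. A union bound over the $O(F)$ lines shows that all users decode with probability tending to one.

\textit{Rate.} The normalized message length is at most $N-\sum_n\int\gamma_n+N\delta+o(1)$. Different files are requested by different users, so the $k$th smallest of the numbers $M(n)$ is at least $M_k$. As $m_M$ is nondecreasing in $M$, we obtain \eqref{General} for every demand.

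\section{Proof of Theorem \ref{ThPhi}}\label{AppPhi}

If $M_N=0$, then $\Phi=0$. Otherwise the minimizer $c$ in \eqref{Phi} is positive, and differentiation gives
\begin{equation}\label{Stationary}
c=\sum_{j=1}^N\Delta_j(\sqrt{n_j}-c)_+ .
\end{equation}
For each $j$ with $\sqrt{n_j}>c$, let
\[
\theta_j=1-\frac{c}{\sqrt{n_j}},\qquad
\nu_j=\frac{\Delta_j\theta_j}{1-\theta_j}=\frac{\Delta_j(\sqrt{n_j}-c)}{c}.
\]
By \eqref{Stationary}, the $\nu_j$ sum to one. Partition $[0,1]$ into intervals of these lengths. On interval $j$, set $\theta=\theta_j$, and set $m_M=(1-\theta_j)/\theta_j$ if $M\ge M_j$ and $m_M=0$ otherwise. Then $\int m_M\le\sum_{j:M_j\le M}\Delta_j\le M$.

On interval $j$, the integrand in \eqref{General} equals $1-\theta_j$ for each of the $n_j$ indices $k\ge j$. The gain is thus at least
\begin{align*}
\sum_jn_j\nu_j(1-\theta_j)&=\sum_j\Delta_j\sqrt{n_j}\,(\sqrt{n_j}-c)_+\\
&=\sum_j\Delta_j(\sqrt{n_j}-c)_+^2+c^2=\Phi,
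\end{align*}
where we used \eqref{Stationary} again.

\section{Proof of Theorem \ref{ThExact}}\label{AppExact}

The lower bound on $R^*$ is \eqref{Converse} with $y=0$. For achievability we need a rank estimate.

\begin{lemma}\label{LemRank}
Consider $r$ partitions of $V$ binary unknowns, where $r$ is fixed and all cells of partition $i$ have size $q_i\to\infty$. Suppose each cell of partition $i$ carries at least $e_iq_i$ homogeneous linear equations in its unknowns, and all coefficients are independent fair bits. Put $e=\sum_ie_i$. Then, with probability tending to one, the solution space has dimension at most $(1-e)_+V+o(V)$.
\end{lemma}

\begin{proof}
For a binary vector, let $\sigma$ be the minimum, over the partitions, of the fraction of cells on which it is nonzero. The vector solves all the equations with probability at most $2^{-\sigma eV}$. There are $2^{o(V)}$ choices for a minimizing partition and its set of nonzero cells, and each choice accounts for at most $2^{\sigma V}$ vectors. The expected number of solutions is therefore at most $2^{(1-e)_+V+o(V)}$. Markov's inequality completes the proof.
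\end{proof}

Let $g=M_N/(1-\sum_{k\le s}M_k)$ and $\theta=1-g$. By \eqref{Condition}, $0<g\le1$, and $\theta M_k\ge M_N$ for all $k>s$. For each file, put
\[
\mu_n=\min\{M(n),M_N\},\qquad \Sigma_n=\sum_{k\le s:\,d_k\ne n}M_k .
\]
Note that $g(1-\Sigma_n)\ge M_N\ge\mu_n$. For each file $W_n$, the server broadcasts three parts.

\textbf{Part 1:} The bits of $W_n$ at the open positions.

\textbf{Part 2:} For every $k\le s$ with $d_k\ne n$, the contribution of $W_n$ to each parity of $U_k$ that has a closed anchor.

\textbf{Part 3:} $\lceil(g(1-\Sigma_n)-\mu_n+\delta)F\rceil$ independent uniform parities of the whole file.

On the event \eqref{Counts}, Parts 1 and 2 have normalized lengths $\theta+o(1)$ and $g\Sigma_n+o(1)$. Outside this event we declare an error. The total for $W_n$ is $1-\mu_n+\delta+o(1)$. The $k$th smallest $\mu_n$ is at least $M_k$, so the normalized message length is at most $N-\sum_{k\le N}M_k+N\delta+o(1)$.

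Now let $U_k$ request $W_n$. After Part 1, it lacks the $V=gF+o(F)$ bits at the closed positions. It has two kinds of equations on them.

First, take any $j\le s$ with $d_j\ne n$. The closed positions are partitioned into lines with direction $v_{j,n}$. Part 2 supplies $M_jp+o(p)$ equations on each of these lines. In the notation of Lemma \ref{LemRank}, these partitions contribute $\Sigma_n-o(1)$ to $e$.

Second, the closed parts of the lines with direction $v_{k,n}$ form a partition into cells of size $gp+O(1)$. If $k\le s$, Parts 1 and 2 let $U_k$ remove the other files from all its parities, which gives $M_kp+o(p)$ equations per cell. If $k>s$, its parities with open anchors give $\theta M_kp+o(p)$ equations per cell. In both cases this partition contributes at least $\mu_n/g-o(1)$ to $e$.

The coefficients of all these equations are independent of each other and of the anchors. By Lemma \ref{LemRank}, the remaining ambiguity has dimension at most $(g(1-\Sigma_n)-\mu_n)F+o(F)$. Part 3 resolves it, except with probability $2^{-\delta F+o(F)}$.

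\section{Proof of Theorem \ref{ThLower}}\label{AppLower}

In this appendix and the next, $U_1,\ldots,U_N$ request a uniformly random permutation $d$ of the files, and the other demands are fixed. We fix a realization of the code's randomness for which the error probability $P_e$, averaged over $d$, tends to zero.

Fix $s\le N$. For each permutation, the chain rule gives
\[
H(X)\ge\sum_{k=1}^sI\big(X;W_{d_k}\mid Z_{[1:k]},W_{d_1},\ldots,W_{d_{k-1}}\big).
\]
Let $h_k(j)$ be the average over $d$ of $H(Z_{[1:k]}\mid W_{d_1},\ldots,W_{d_j})/F$, and let $g_k=h_k(k-1)-h_k(k)$. By Fano's inequality, messages of $RF$ bits require
\begin{equation}\label{Chain}
R\ge s-\sum_{k=1}^sg_k-o(1).
\end{equation}
The files are independent, so the differences $h_k(j-1)-h_k(j)$ are nondecreasing in $j$. Their sum over $j\in[k:N]$ is $h_k(k-1)$. Hence $g_k\le h_k(k-1)/n_k$. Also $h_k(k-1)\le h_{k-1}(k-1)+M_k$, where $h_0=0$.

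Let $y\in[0:N]$ be an integer and $s=N-y$. For $k\le s+1$, put $a_k=1-y/(N-k+1)$, with all $a_k=1$ if $y=0$. The bound on $g_k$ gives
\begin{align*}
g_k+a_{k+1}h_k(k)&=a_{k+1}h_k(k-1)+(1-a_{k+1})g_k\\
&\le a_kh_k(k-1)\\
&\le a_kh_{k-1}(k-1)+a_kM_k .
\end{align*}
Summing over $k\le s$ yields $\sum g_k\le\sum a_kM_k$. With \eqref{Chain}, this proves \eqref{Converse} for such $y$. The right side of \eqref{Converse} is affine between consecutive integers, and the case $y>N$ is trivial. Taking $y=|\{k\le N:M_k>1\}|$ gives $N-R^*\le\Gamma$.

For a file-wise placement, $g_k=H(Z_{[1:k]})/(NF)\le\sum_{j\le k}M_j/N$. Then \eqref{Chain} with $s=N$ gives \eqref{FileWise}.

\section{Proof of Theorem \ref{ThUncoded}}\label{AppUncoded}

The upper bound is Theorem \ref{ThPhi}. For the lower bound, we attach a number $\theta_\beta$ to each library bit $\beta$. It plays the role of $\theta$ in the CP scheme: we show that withholding $\beta$ costs its requester about $1/\theta_\beta$ bits of memory.

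Fix an integer $J\ge2$, and let $\eta=1/J$, $T=J^3$ and $L=\lfloor N/J\rfloor$. For each $N$, take $F$ so large that $P_e+1/F\le1/N$. Below, $o(1)$ refers to $N\to\infty$ with $J$ fixed. It is uniform in all the other parameters and in the code.

For $j\in[1:J]$, \textit{class} $j$ consists of the $L$ users $U_k$, $k\le N$, with $(j-1)L<n_k\le jL$. Fewer than $J$ of the first $N$ users belong to no class. Let $S_d$ be the set of bits sent for demand $d$, and let $n(\beta)$ be the index of the file containing $\beta$. Define
\begin{align*}
g_\beta(k)&=\Pr\{\beta\notin S_d\mid d_k=n(\beta)\},\\
\rho_\beta(j)&=1-\frac1L\sum_{k\text{ in class }j}g_\beta(k),\qquad
\theta_\beta=\min_j\rho_\beta(j).
\end{align*}
Fix a minimizing $j$ and call it the \textit{type} of $\beta$. Writing $\langle\cdot\rangle$ for the average over the $NF$ library bits, we have
\begin{equation}\label{GainAvg}
N-R\le\sum_{k=1}^N\langle g_\beta(k)\rangle .
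\end{equation}

\begin{lemma}\label{LemCost}
For every $k\le N$,
\[
\Big\langle\frac{g_\beta(k)}{\theta_\beta+\eta}\Big\rangle\le(1+\eta)M_k+o(1).
\]
\end{lemma}

\begin{proof}
Independently of $d$, draw from each class an ordered sample of $T$ distinct users other than $U_k$. Let $a_{j,i}$ be the file requested by the $i$th sampled user of class $j$, and let $\mathbf a=(a_{j,i})$. Then $(\mathbf a,d_k)$ is a uniform tuple of distinct files.

\textit{Step 1: the sample says little about whether a bit is sent.} We claim that, for all $j$, $i$ and $\beta$,
\begin{equation}\label{Pin}
\E\Big[\big|\Pr\{\beta\in S_d\mid\mathbf a\}-\rho_\beta(j)\big|\ \Big|\ a_{j,i}=n(\beta)\Big]=o(1).
\end{equation}
Condition on $a_{j,i}=n(\beta)$ throughout this step. Let $Y$ be the indicator of $\beta\in S_d$. The requester of $\beta$ is uniform in class $j$ with $U_k$ removed, so $|\E Y-\rho_\beta(j)|\le1/L$. Let $\mathbf a^1$ list the other entries of $\mathbf a$, and let $\varphi(\mathbf a^1)=\E[Y\mid\mathbf a^1]-\E Y$.

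Continue to sample users without replacement, until there are $r=\lfloor(L-2)/T\rfloor$ lists $\mathbf a^1,\ldots,\mathbf a^r$ of the same shape. All pairs $(Y,\mathbf a^l)$ have the same law, so $\E[Y\varphi(\mathbf a^l)]=\E\varphi^2$ for every $l$.

Two of the lists are distributed as two independent uniform lists conditioned on being disjoint. Independent lists overlap with probability at most $\zeta=(JT)^2/(N-1)$. Since $\E\varphi=0$ and $|\varphi|\le1$, we get $|\E[\varphi(\mathbf a^l)\varphi(\mathbf a^{l'})]|\le2\zeta$ for $l\ne l'$. By the Cauchy--Schwarz inequality,
\[
\E\varphi^2=\E\Big[Y\cdot\frac1r\sum_{l=1}^r\varphi(\mathbf a^l)\Big]\le\sqrt{1/r+2\zeta}=o(1).
\]
This proves \eqref{Pin}.

\textit{Step 2: a submodular function.} For a set $B$ of library bits, let $f(B)$ be the entropy of $Z_k$ given all the bits outside $B$. The bits are independent, so $f$ is nondecreasing and submodular. Moreover, $f(\emptyset)=0$, $f\le M_kF$, and adding one bit increases $f$ by at most one.

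For $t\in[0,1]$, let $B_{t,j}(n)$ be the set of bits of $W_n$ that have type $j$ and satisfy $\theta_\beta\le t$. Put
\[
A_t=\bigcup_{j,i}B_{t,j}(a_{j,i}),\qquad O_t=\bigcup_jB_{t,j}(d_k).
\]
Order the bits of $A_1$ by increasing $\theta_\beta$, breaking ties in a fixed way. Let $w(\beta)\in[0,1]$ be the increment of $f$ when $\beta$ is added in this order. These weights depend only on $\mathbf a$. We have $w(A_t)=f(A_t)$, and submodularity gives $w(Q)\le f(Q)$ for every $Q\subseteq A_1$.

For each $j$, the $T+1$ sets $B_{t,j}(a_{j,1}),\ldots,B_{t,j}(a_{j,T}),B_{t,j}(d_k)$ are exchangeable. When they are added in turn, the expected increments of $f$ are nonincreasing and sum to at most $M_kF$. The last one is therefore at most $M_kF/T$. Summing over $j$ and using submodularity,
\begin{equation}\label{Saturate}
\E\big[f(A_t\cup O_t)-f(A_t)\big]\le JM_kF/T=\eta^2M_kF .
\end{equation}

\textit{Step 3: decoding.} Let $P=O_t\setminus S_d$ and $Q=A_t\setminus S_d$. The bits outside $P\cup Q$ include the whole message, and $P$ is part of the file that $U_k$ decodes. The difference $f(P\cup Q)-f(Q)$ is the mutual information between $Z_k$ and the bits in $P$, given the bits outside $P\cup Q$. By Fano's inequality,
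\begin{align*}
\E|P|-F/N&\le\E\big[f(P\cup Q)-f(Q)\big]\\
&\le\E\big[f(A_t\cup O_t)-w(Q)\big]\\
&\le\E\,w(A_t\cap S_d)+\eta^2M_kF,
\end{align*}
where the last line uses \eqref{Saturate}.

The set $A_t$ lies in $JT$ files, and its bits in file $a_{j,i}$ satisfy $\rho_\beta(j)=\theta_\beta$. Since $w\le1$, \eqref{Pin} lets us replace the indicator of $\beta\in S_d$ by $\theta_\beta$, with total error $F\cdot o(1)$. Thus
\[
\big\langle g_\beta(k)\mathbf 1\{\theta_\beta\le t\}\big\rangle\le\frac1F\E\sum_{\beta\in A_t}\theta_\beta w(\beta)+\eta^2M_k+o(1).
\]
Integrate over $t$ against the measure on $[0,1]$ that gives each interval $[x,1]$ the mass $1/(x+\eta)$. Its total mass is $1/\eta$. The first term on the right becomes at most $\E\,w(A_1)/F\le M_k$, and the lemma follows.
\end{proof}

It remains to combine these inequalities. Let $c$ attain the minimum in \eqref{Phi}. Put $\Lambda(x)=(\sqrt x-c)_+^2$ and $\lambda_i=\Lambda(i)-\Lambda(i-1)$. The $\lambda_i$ are nondecreasing and lie in $[0,1]$, and summation by parts gives $\sum_k\lambda_{n_k}M_k=\Phi-c^2$.

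For $0<\tau<1$, there is an $n\in[0:N]$ such that
\begin{equation}\label{CS}
\sum_{i=1}^N\Big(1-\frac{\lambda_i}{\tau}\Big)_+=n-\frac{\Lambda(n)}{\tau}\le\frac{c^2}{1-\tau}.
\end{equation}
The inequality holds because $n\le(c+\sqrt{\Lambda(n)})^2\le c^2/(1-\tau)+\Lambda(n)/\tau$.

Give every user $U_k$ of class $j$ the weight $\omega_k=\lambda_{(j-1)L+1}\le\lambda_{n_k}$. The sums below run over the users who belong to a class. Comparing each class with the preceding one, and using \eqref{CS},
\[
\sum_k(1-\omega_k/\tau)_+\le L+c^2/(1-\tau).
\]
Fix $\beta$ and set $\tau=\theta_\beta+\eta$. In each class, the average of $g_\beta(k)$ is at most $1-\theta_\beta\le(1-\tau)_++\eta$. Whether or not $\tau<1$, it follows that
\[
\sum_kg_\beta(k)\Big(1-\frac{\omega_k}{\theta_\beta+\eta}\Big)\le c^2+L+\eta N .
\]
Average over $\beta$, and add the inequalities of Lemma \ref{LemCost} with weights $\omega_k$. By \eqref{GainAvg},
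\[
N-R\le J+c^2+L+\eta N+(1+\eta)(\Phi-c^2)+o(N).
\]
Since $\Phi\le N$, the right side is at most $\Phi+3N/J+o(N)$. As $J$ is arbitrary, the theorem follows.

\section{Proof of Theorem \ref{ThGap}}\label{AppGap}

\textit{Part (a).} In \eqref{Flat}, the choice $\theta=1/2$ gives the gain $\Gamma/2$. If $M_N\le1$, the choice $\theta=1/(1+M_N)$ gives $\Gamma/(1+M_N)$. Together with $N-R^*\le\Gamma$, this proves the bound on the gain.

For the rate, let $s\in[0:N]$ be the largest integer with $\sum_{k\le s}(1+M_k)\le N$. If $s=N$, then $M_N=0$ and $R^*=R_{\rm flat}=N$. Otherwise, $\theta=1/(1+M_{s+1})$ gives
\[
R_{\rm flat}\le s+\theta\Big(N-\sum_{k\le s}(1+M_k)\Big)<s+1 .
\]
On the other hand, \eqref{Converse} with $y=N-s$ gives
\[
R^*\ge s-\frac{\sum_{k\le s}(s-k+1)M_k}{N-s+1}\ge\frac{s-1}{2}.
\]
The last step uses Chebyshev's sum inequality and $\sum_{k\le s}M_k\le N-s$. Hence $R_{\rm flat}\le2R^*+2$.

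\textit{Part (b).} The first inequality is Theorem \ref{ThPhi}. For the second, we may assume $M_N>0$, so that the minimizer $c$ in \eqref{Phi} is positive. Put $z=4c^2/3$ and take $y=z+1$ in \eqref{Converse}. Summation by parts gives
\[
N-R^*\le z+1+\sum_{k=1}^N\Delta_k\sum_{i=1}^{n_k}\Big(1-\frac{z+1}{i}\Big)_+ .
\]
If $i>z+1$ and $x\in[i-1,i]$, then $z/x\le(z+1)/i$. The inner sum is therefore at most $\int_0^{n_k}(1-z/x)_+\,dx$. This integral vanishes if $n_k\le z$. Otherwise it equals $z(u^2-1-2\ln u)$, where $u=\sqrt{n_k/z}>1$.

The function
\[
h(u)=(2u/\sqrt3-1)^2-(u^2-1-2\ln u)
\]
satisfies $h(1)>0$ and $h'(u)=2(u-\sqrt3)^2/(3u)\ge0$. So the integral is at most $z(2u/\sqrt3-1)^2=\frac43(\sqrt{n_k}-c)^2$. We conclude that $N-R^*\le\frac43\Phi+1$.

\textit{Part (c).} For $M\le1$, let $m_M$ equal $\sqrt M$ on $[0,\sqrt M]$ and zero elsewhere. For $M>1$, let $m_M\equiv M$. These densities are nondecreasing in $M$ and integrate to $M$. In \eqref{General}, take $\theta=1-\varepsilon$ on $[0,\varepsilon]$ and $\theta=\varepsilon$ on $(\varepsilon,1]$. A user with $M_k\le\varepsilon^2$ contributes $(1-\varepsilon)M_k$ to the gain, and a user with $M_k\ge1/\varepsilon$ contributes at least $(1-\varepsilon)^2$. The gain is thus at least $(1-\varepsilon)^2(\Gamma-\Gamma_\varepsilon)$. The limit follows from $N-R^*\le\Gamma$.

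\end{document}
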